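# Overfitting a Tucker Model With Shared Factors: a Lower Bound for Riemannian Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the factors of a matrix model, started near zero, tolerates a rank that is set far too high. Riemannian training of shared-factor Tucker (SF-Tucker) models has instead been observed to overfit at large ranks, despite Frobenius regularization. We prove that this happens under Gaussian sampling. Let $D$ be the dimension of the manifold, $n$ the largest mode size, and $m\le cD$ the number of samples, where $c$ depends only on the tensor order. For every smooth loss and every positive regularization weight, every global minimizer has correlation $O(\sqrt{(m+n)/D})$ with every rank-one tensor. If the squared ranks are at most $cD$, the same holds for every local minimizer on the manifold. Without regularization, the least-squares gradient flow fails to generalize when started at any small scale in the steepest direction. When the core dominates the parameter count, or for $n\times2n$ matrices, it makes little progress from any data-independent starting point. In these regimes even a rank-one target requires of order $D$ samples, and this order suffices for global least-squares minimizers.

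## 1 INTRODUCTION

The rank of a tensor model is rarely known in advance, so it is usually chosen generously. For matrices this can be harmless. With a small initialization, gradient descent on the factors recovers a low-rank matrix from a number of measurements that does not depend on the model rank (Li et al., 2018; Soltanolkotabi et al., 2023). Riemannian methods optimize over the same models without referring to a factorization, and it is natural to ask whether they keep this property.

Peshekhonov et al. (2024) introduced the SF-Tucker manifold and trained knowledge graph models on it. Their Table 4 suggests a negative answer. On FB15k-237, raising the rank from $(200,40)$ to $(200,200)$ lowers the MRR of the Riemannian model from 32.9 to 27.8. A baseline trained over its factors reaches 32.6 at the larger rank. A Frobenius penalty with a tuned schedule did not remove the effect, and the authors left it for future work.

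In this paper, we prove lower bounds that exhibit this effect under Gaussian sampling. They apply to every tensor order, with or without sharing. Write $m$ for the sample size and $D$ for the dimension of the manifold, and suppose $m\ll D$.

Our contributions are:

- We show that the Frobenius penalty drives the model away from low-rank targets, whatever the smooth loss and the positive weight. This holds for all global minimizers. Under a mild bound on the ranks, it holds for all second-order critical points (Section 4).
- We identify the implicit bias of the least-squares Riemannian flow that leaves the origin in the steepest direction. Its limit has nearly minimal Frobenius norm. For two classes of formats we obtain lower bounds for arbitrary starting points, line-search methods and regularization schedules (Section 5).
- We deduce that the sample size needed in these regimes is of order $D$. For $n\times2n$ matrices of model rank $r$, this separates Riemannian from factorized training by a factor of order $r$ (Section 6).

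## 2 RELATED WORK

**Implicit Bias Of Factorizations.** The preference of factorized gradient descent for low rank was highlighted by Gunasekar et al. (2017). Recovery at an overestimated rank was proved by Li et al. (2018) and Stöger and Soltanolkotabi (2021), and for rectangular matrices by Soltanolkotabi et al. (2023). At large initialization, training becomes lazy and the preference disappears (Chizat et al., 2019). Our bounds hold at arbitrarily small initialization.

**Riemannian Recovery.** The closest work is by Luo and Zhang (2024). They prove local convergence of Riemannian methods on Tucker manifolds of overestimated rank. They assume a restricted isometry property at the model rank, which takes of order $D$ Gaussian samples. Theorem 5.2 shows that this order is necessary in the formats it covers. Wang et al. (2021) study a different kind of implicit regularization, the preservation of incoherence at the correct rank. We know of no earlier lower bound like those proved here.

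**Techniques.** Several ideas are borrowed. Bounding path length through a gradient inequality is classical (Absil et al., 2005; Oymak and Soltanolkotabi, 2019). Our monotone quantity resembles the normalized margin of Lyu and Li (2020). Dvoretzky-type estimates were applied to linear interpolation by Lecué and Shang (2022). Comparing the number of constraints with the number of curvature directions comes from the Burer–Monteiro literature (Boumal et al., 2016). We handle ill-conditioned cores by a variant of operator scaling (Gurvits, 2004). Our trace estimate is an approximate substitute for the minimality of unshared Tucker manifolds (Heaton et al., 2020).

## 3 MODEL AND DATA

### 3.1 SF-Tucker Format And Notation

Fix an order $d\ge2$, and let the last $d_s\ge1$ modes share a factor. The shared modes form one *group*, and every other mode is a group by itself. A group $g$ has mode size $n_g$, rank $r_g\ge1$ and factor $U_g\in\mathbb R^{n_g\times r_g}$. A mode subscript $i$ on these objects refers to the group containing $i$. The case $d_s=1$ is the ordinary Tucker format, which includes low-rank matrices.

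Let $\mathcal X_{[g]}$ be the block row of the unfoldings $\mathcal X_{(i)}$, $i\in g$, and put
$$\mathcal M=\{\mathcal X:\operatorname{rank}\mathcal X_{[g]}=r_g\ \ \forall g\},\qquad \mathcal V=\{\mathcal X:\operatorname{rank}\mathcal X_{[g]}\le r_g\ \ \forall g\}.$$
We assume $\mathcal M\ne\emptyset$. By Theorems 3.1 and 4.1 of Peshekhonov et al. (2024), $\mathcal V$ consists of the tensors $[\![\mathcal G;U_1,\dots,U_d]\!]$, and $\mathcal M$ is an embedded manifold of dimension
$$D=N+\sum_g\nu_gr_g,\qquad N=\prod_{i=1}^dr_i,\qquad \nu_g=n_g-r_g.$$
On $\mathcal M$ the matrix $\mathcal G_{[g]}$ has full row rank. Hence
$$r_g^2\le dN,\qquad n_gr_g\le dD.\tag{1}$$

For $\mathcal X\in\mathcal V$, let $P_g$ project orthogonally onto the column space of $\mathcal X_{[g]}$. The space $\mathrm T_{\mathcal X}$ is spanned by the tensors
$$[\![\mathcal Y;P_1,\dots,P_d]\!]\qquad\text{and}\qquad A\cdot_g\mathcal X=\sum_{i\in g}\mathcal X\times_iA,$$
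with $\mathcal Y$ and $A\in\mathbb R^{n_g\times n_g}$ arbitrary. It is the tangent space to the manifold of tensors having the same rank as $\mathcal X$. It contains $\mathcal X$, and its elements have Tucker rank at most $2\mathbf r$, where $\mathbf r=(r_1,\dots,r_d)$. We denote the orthogonal projector onto it by $\pi_{\mathcal X}$.

**Notation.** We put $n=\max_in_i$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, while $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear matrix norms. The norm $\|\mathcal X\|_\sigma$ is the largest scalar product of $\mathcal X$ with a unit rank-one tensor. Constants $c,C>0$ depend only on $d$ and may change from line to line.

### 3.2 Gaussian Sampling

Let $\mathcal A_1,\dots,\mathcal A_m$ have independent $N(0,1)$ entries, and let
$$\Phi\mathcal X=(\langle\mathcal A_j,\mathcal X\rangle)_{j=1}^m$$
be the vector of training scores. We write $\mathcal W$ for a fresh tensor of the same distribution. *With high probability* means with probability at least $1-C\exp(-cm)$. The events in Sections 4 and 5 depend on $\Phi$ alone, so labels, losses and hyperparameters may depend on the samples in any way.

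## 4 FROBENIUS REGULARIZATION

Consider
$$f_\lambda(\mathcal X)=\ell(\Phi\mathcal X)+\tfrac\lambda2\|\mathcal X\|^2,\qquad\lambda>0,\tag{2}$$
where $\ell:\mathbb R^m\to\mathbb R$ is any $C^2$ function, such as the squared error or the log-loss. A point of $\mathcal M$ is *second-order critical* if the Riemannian gradient vanishes there and the Riemannian Hessian is positive semidefinite. Local minimizers have this property.

**Theorem 4.1.** *Let $m\le cD$. With high probability, the following holds for all $\ell$ and all $\lambda>0$. Suppose that either*

*(i) $\mathcal X$ is a global minimizer of $f_\lambda$ on $\mathcal V$, or*

*(ii) $\max_gr_g^2\le cD$ and $\mathcal X$ is a second-order critical point of $f_\lambda$ on $\mathcal M$.*

*Then*
$$\|\mathcal X\|\le\frac{C\|\Phi\mathcal X\|}{\sqrt D},\qquad \|\mathcal X\|_\sigma\le C\sqrt{\frac{m+n}{D}}\;\|\mathcal X\|.\tag{3}$$

The first bound says that the mean square score on test data is smaller than on training data by a factor of order at least $D/m$. The second says that, when $m+n\ll D$, no rank-one tensor is correlated with $\mathcal X$. The rank condition in (ii) holds, for example, when every $r_g/n_g$ is below a small constant.

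The theorem rests on the following inequality.

**Proposition 4.1.** *Let $m\le cD$. With high probability, every nonzero $\mathcal X$ as in (i) or (ii) satisfies*
$$\lambda\|\mathcal X\|\ge c\sqrt D\,\|e\|,\qquad e=-\nabla\ell(\Phi\mathcal X).$$

*Proof.* See Appx. C.2 for (i) and Appx. B for (ii). □

*Proof of Theorem 4.1.* We may assume $\mathcal X\neq0$. Stationarity gives $\lambda\mathcal X=\pi_{\mathcal X}\Phi^*e$. Thus $\lambda\|\mathcal X\|^2=\langle e,\Phi\mathcal X\rangle\le\|e\|\|\Phi\mathcal X\|$, and Proposition 4.1 yields the first bound.

Stationarity also gives $\lambda\mathcal X=[\![\Phi^*e;P_1,\dots,P_d]\!]$. By estimate (A.1) of the appendix,
$$\lambda\|\mathcal X\|_\sigma\le\|\Phi^*e\|_\sigma\le C\sqrt{m+n}\,\|e\|.$$
Proposition 4.1 now yields the second bound. □

## 5 TRAINING TRAJECTORIES

One could hope to avoid overfitting by dropping the penalty, starting near zero and stopping early. We examine this for $f(\mathcal X)=\frac12\|\Phi\mathcal X-y\|^2$.

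### 5.1 Leaving The Origin

A *flow* is a locally absolutely continuous curve in $\mathcal V$ that satisfies
$$\dot{\mathcal X}=\pi_{\mathcal X}\Phi^*(y-\Phi\mathcal X)\tag{4}$$
almost everywhere. On $\mathcal M$ this is the Riemannian gradient flow. The definition also allows continuation after a loss of rank.

A unit tensor $\mathcal Z\in\mathcal V$ is *$\varepsilon$-steepest* if $\langle\Phi^*y,\mathcal Z\rangle$ is at least $1-\varepsilon$ times its maximum over the unit tensors of $\mathcal V$. For unshared matrices, the usual spectral initialization has such a direction.

**Theorem 5.1.** *Let $\sqrt{m/D}\le\varepsilon\le c$. With high probability, the following holds for every $y\ne0$, every $\varepsilon$-steepest $\mathcal Z$ and every $0<\rho\le c\|y\|/\sqrt D$. Every flow starting at $\rho\mathcal Z$ satisfies, at all times,*
$$\|\mathcal X(t)\|\le\frac{C\|y\|}{\sqrt D},\qquad\|\mathcal X(t)\|_\sigma\le C\Big(\varepsilon^{1/4}+\sqrt{n/D}\Big)\|\mathcal X(t)\|.$$
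*If the flow is defined for all $t\ge0$, it converges to a solution of $\Phi\mathcal X=y$. The norm of the limit is at most $1+C\sqrt\varepsilon$ times the least norm of a solution in $\mathcal V$.*

*Proof.* See Appx. C.3. □

There is no restriction on the format here, and no lower bound on $\rho$.

### 5.2 Arbitrary Starting Points

Call a format *wide* if either $N\ge C\sum_in_ir_i$ with a sufficiently large $C$, or it consists of unshared matrices with $n_2\ge2n_1$. Cubical formats of equal ranks are wide when $r^{d-1}\ge Cn$.

Call a sequence in $\mathcal M$ a *$\beta$-descent sequence* if it stops when $f=0$ and satisfies
$$f(\mathcal X_k)-f(\mathcal X_{k+1})\ge\beta\,\|\nabla_{\mathcal M}f(\mathcal X_k)\|\,\|\mathcal X_{k+1}-\mathcal X_k\|.\tag{5}$$
By Theorem 3.2 of Peshekhonov et al. (2024), the SF-HOSVD retraction of a step $\xi$ moves the iterate by at most $(1+\sqrt d)\|\xi\|$. So (5) holds for Armijo steps along directions whose cosine with the negative gradient is bounded below by a positive constant. This includes momentum that is restarted when the cosine becomes too small.

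**Theorem 5.2.** *Let the format be wide and $m\le cD$. With high probability, the following holds for all $y$ and all $\mathcal X_0\in\mathcal M$.*

*(i) Every $\beta$-descent sequence from $\mathcal X_0$ has total length at most $C\|y-\Phi\mathcal X_0\|/(\beta\sqrt D)$. The same holds for the flow on $\mathcal M$, with $\beta=1$.*

*(ii) For every locally integrable schedule $\lambda(t)\ge0$, the solution on $\mathcal M$ of $\dot{\mathcal X}=-\nabla_{\mathcal M}f(\mathcal X)-\lambda(t)\mathcal X$ satisfies $\|\mathcal X(t)\|\le C\|\mathcal X_0\|+C\|y\|/\sqrt D$.*

*Proof.* See Appx. D. □

## 6 SAMPLE COMPLEXITY

### 6.1 Regression And Classification

Fix a target $\mathcal T$ of unit norm. The root mean square test error of $\mathcal X$ is $\|\mathcal X-\mathcal T\|$, so the zero tensor has error 1.

**Corollary 6.1.** *Under the hypotheses of the theorems cited below, the following holds with high probability.*

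*(a) Let $y=\Phi\mathcal T$ and use the squared error. Every tensor covered by Theorem 4.1 or 5.1 has $\|\mathcal X-\mathcal T\|\ge1-C\sqrt{m/D}$.*

*(b) Let $y=\Phi\mathcal T$, and let $\mathcal X_0$ be independent of the samples. Every iterate in Theorem 5.2(i) has*
$$\|\mathcal X-\mathcal T\|\ge\big(1-C\beta^{-1}\sqrt{m/D}\big)\|\mathcal X_0-\mathcal T\|.$$

*(c) Let $\mathcal T$ be a sum of $k$ orthogonal rank-one tensors, and let the labels be $\operatorname{sign}\langle\mathcal A_j,\mathcal T\rangle$. Every nonzero tensor covered by Theorem 4.1 has test accuracy at most $\frac12+C\sqrt{k(m+n)/D}$.*

*Proof.* A fixed tensor $\mathcal Y$ has $\|\Phi\mathcal Y\|\le3\sqrt m\|\mathcal Y\|$ with high probability. This proves (b), and also (a) for flows. At a stationary point of (2) with squared error, $\langle y-\Phi\mathcal X,\Phi\mathcal X\rangle\ge0$. Hence $\|\Phi\mathcal X\|\le\|y\|$, and (3) completes (a).

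In (c), the cosine $s$ between $\mathcal X$ and $\mathcal T$ satisfies $|s|\le\sqrt k\,\|\mathcal X\|_\sigma/\|\mathcal X\|$. The accuracy equals $\frac12+\frac1\pi\arcsin s$. □

A standard argument shows that the order $D$ cannot be increased for global minimizers.

**Proposition 6.1.** *Let $m\ge CD$, $\mathcal T\in\mathcal V$ and $y=\Phi\mathcal T$. With high probability, every global minimizer of $f+\frac\lambda2\|\cdot\|^2$ on $\mathcal V$ has $\|\mathcal X-\mathcal T\|\le8\lambda/m$.*

*Proof.* Unit tensors of Tucker rank at most $2\mathbf r$ have Gaussian width at most $C\sqrt D$ (Appx. A.2). By Gordon (1988), the expected minimum of $\|\Phi\mathcal Y\|$ over them is at least $\sqrt{m-1}-C\sqrt D$. By concentration, the minimum is at least $\sqrt m/2$ with high probability. Comparing $\mathcal X$ with $\mathcal T$ gives
$$\tfrac m4\|\mathcal X-\mathcal T\|^2\le\lambda(1-\|\mathcal X\|^2)\le2\lambda\|\mathcal X-\mathcal T\|.\qquad\square$$

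### 6.2 Comparison With Factorized Training

Take $n_1\times2n_1$ matrices, a rank-one target and model rank $r$, so that $D\asymp nr$. Suppose that
$$Cn\le m\le cnr.$$
Soltanolkotabi et al. (2023) analyze gradient descent on two factors with $r$ columns. For a rank-one target they need only a restricted isometry property of order 3 with a small absolute constant, which $Cn$ samples provide. They show that the method reaches any prescribed accuracy, with probability close to one, if the random initialization and the step size are small enough.

Now start the Riemannian flow from the same small matrix, on the same data. By Corollary 6.1(b), it never removes more than a fraction $C\sqrt{m/(nr)}$ of the initial error. The two methods share the model, the loss and the starting point, yet their sample requirements differ by a factor of order at least $r$.

## 7 CONCLUSION

In the regimes studied here, Riemannian training needs as many samples as the model has degrees of freedom, up to a constant, however simple the target is. Lowering the rank reduces this requirement. Tuning the Frobenius weight does not, and neither do small initialization and early stopping in the settings of Section 5. This points to rank adaptation, a different metric, or a penalty that favors unequal singular values as ways to use large ranks.

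## 8 LIMITATIONS

Our samples are Gaussian, so the theorems do not apply directly to knowledge graph data. The constants depend on $d$ and are not optimized. The trajectory results concern least squares. They do not cover stochastic steps that violate (5), and they do not assert global existence of the flow. Outside wide formats they require a nearly steepest initial direction, which can be hard to compute for tensors. We have not proved the corresponding statement for small random initialization in those formats.

## A Gaussian estimates

We write $c_0$ for the constant in the hypotheses $m\le c_0D$ and $r_g^2\le c_0D$. It is always chosen last. Since $m\ge1$, we may assume that $D$ is large.

We use three standard facts (Vershynin, 2018).

- A 1-Lipschitz function of $\mathcal W$ exceeds its mean, or its median, by $t$ with probability at most $\exp(-t^2/2)$. The same holds for the lower tail.
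- A set $S$ of Gaussian width $w(S)=\mathbb E\sup_{\mathcal Z\in S}\langle\mathcal W,\mathcal Z\rangle$ contains an $\eta$-net of size at most $\exp(Cw(S)^2/\eta^2)$ (Sudakov).
- A standard Gaussian $a\times b$ matrix with $a\le b$ has $\mathbb E\sigma_{\max}\le\sqrt b+\sqrt a$ and $\mathbb E\sigma_{\min}\ge\sqrt b-\sqrt a$.

### A.1 Uniform deviations

**Lemma A.1.** *Let $\theta=(\theta_1,\dots,\theta_k)$ range over a product of unit balls in normed spaces of total dimension $p$. Let $\mathsf L_\theta$ be linear maps from tensors to a normed space, affine in each $\theta_l$ separately. Suppose that each $\mathsf L_\theta$ has operator norm at most $\Lambda$ and $\mathbb E\|\mathsf L_\theta\mathcal W\|\le\mu$. For $0<\eta<1$, with probability at least $1-2\exp(-p-m)$, all $\theta$ and all unit $e$ satisfy*
$$\big|\,\|\mathsf L_\theta\Phi^*e\|-\mathbb E\|\mathsf L_\theta\mathcal W\|\,\big|\le\eta\mu+C_{k,\eta}\Lambda\sqrt{p+m}.$$

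*Proof.* Put $\zeta=\eta/(4k+4)$ and take $\zeta$-nets of the balls and of the unit sphere of $\mathbb R^m$. Their product has at most $(3/\zeta)^{p+m}$ points. Each $\Phi^*e$ is distributed as $\mathcal W$. So, with the stated probability, the deviation at all net points is at most $t=C_{k,\eta}\Lambda\sqrt{p+m}$.

Let $s=\sup_{\theta,e}\|\mathsf L_\theta\Phi^*e\|$. If an affine map is bounded by $s$ on a unit ball, its linear part has norm at most $s$. Moving to the nearest net point therefore changes $\mathsf L_\theta\Phi^*e$ by at most $\eta s/4$. Hence $s\le2(\mu+t)$. In the same way, the expectation changes by at most $\eta\mu/4$. The total deviation is at most $\eta\mu+2t$. □

**Lemma A.2.** *A centered Gaussian vector $v$ has $\mathbb E\|v\|\ge(\mathbb E\|v\|^2/3)^{1/2}$. A centered Gaussian symmetric matrix $B$ with $\mathbb EB^2\preceq KI$ has $\mathbb E\|B\|_*\ge\mathbb E\|B\|^2/\sqrt{3K}$.*

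*Proof.* Wick's formula gives $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$. Together with $\operatorname{tr}(XYXY)\le\operatorname{tr}(X^2Y^2)$ for symmetric $X,Y$, it also gives
$$\mathbb E\operatorname{tr}B^4\le3\operatorname{tr}(\mathbb EB^2)^2\le3K\,\mathbb E\|B\|^2.$$
In both cases, interpolate the second moment between the first and the fourth by Hölder's inequality. □

Apply Lemma A.1 to $\mathcal R\mapsto\langle\mathcal R,[\![\mathcal G;V_1,\dots,V_d]\!]\rangle$, with $\|\mathcal G\|\le1$ and $\|V_i\|_2\le1$. The failure probabilities are summable over the core sizes. So, with high probability, all $e$ and all $\mathcal Y$, of any Tucker rank $(k_1,\dots,k_d)$, satisfy
$$|\langle\Phi^*e,\mathcal Y\rangle|\le C\Big(m+\prod_ik_i+\sum_in_ik_i\Big)^{1/2}\|e\|\,\|\mathcal Y\|.\tag{A.1}$$
For $m\le D$, this and (1) give
$$|\langle\Phi^*e,\mathcal Y\rangle|\le C\sqrt D\,\|e\|\,\|\mathcal Y\|\quad\text{if $\mathcal Y$ has Tucker rank at most }4\mathbf r.\tag{A.2}$$
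In particular, $\|\pi_{\mathcal X}\Phi^*e\|\le C\sqrt D\|e\|$ for all $\mathcal X\in\mathcal V$.

Next apply Lemma A.1 to $\mathcal R\mapsto[\![\mathcal R;V_1^T,\dots,V_d^T]\!]$, with $\eta=1/20$, and use Lemma A.2. With high probability, all unit $e$ and all orthonormal factors satisfy
$$\|[\![\Phi^*e;U_1^T,\dots,U_d^T]\!]\|\ge\tfrac12\sqrt N-C\Big(m+\sum_in_ir_i\Big)^{1/2}.\tag{A.3}$$

### A.2 The width of the model

Let $\mathbb S$ be the set of unit tensors in $\mathcal V$, and let $w=w(\mathbb S)$. We claim that
$$c\sqrt D\le w\le C\sqrt D.\tag{A.4}$$
The upper bound follows from the proof of (A.2) with $m=1$, and concentration. It holds for all unit tensors of Tucker rank at most $4\mathbf r$.

For the lower bound, a $k$-dimensional subspace of $\mathcal V$ gives $w\ge\sqrt{k/3}$. Varying the core gives $k=N$. Varying one unshared factor of a point of $\mathcal M$ gives $k=n_gr_g$.

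For a group with $|g|\ge2$ and $r_g\ge2$, fix a unit rank-one tensor $v$ in the other modes and orthonormal vectors $u_l$. The tensors
$$v\otimes\sum_{l\le r_g/2}x_l\otimes u_l^{\otimes(|g|-1)},\qquad x_l\in\mathbb R^{n_g},$$
give $k=n_g\lfloor r_g/2\rfloor$. If $r_g=1$, the unit tensors $\pm v\otimes u^{\otimes|g|}$ contain $\exp(cn_g)$ points at mutual distance at least 1, so Sudakov's inequality gives $w\ge c\sqrt{n_g}$. This proves (A.4).

Gordon's inequalities (Gordon, 1985) state that the function $e\mapsto\max_{\mathcal Z\in\mathbb S}\langle\Phi^*e,\mathcal Z\rangle$ on the unit sphere has expected minimum at least $w-\sqrt m$ and expected maximum at most $w+\sqrt m$. Put $w_\pm=w\pm3\sqrt m$. With high probability,
$$w_-\le\max_{\mathcal Z\in\mathbb S}\langle\Phi^*e,\mathcal Z\rangle\le w_+\quad\text{for all unit }e.\tag{A.5}$$

## B Second-order critical points (Proof of Proposition 4.1, case (ii))

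We choose small constants in the following order: $\delta$, then $\eta$ and $\varepsilon$, then $c_0$. Unsubscripted constants $c,C$ do not depend on these choices. Expectations are over the fresh tensor $\mathcal W$, with everything else fixed.

### B.1 Reduction

Since $\lambda\mathcal X=\pi_{\mathcal X}\Phi^*e$, we have $e\ne0$. Put $\mathcal R=\Phi^*e/\|e\|$, and replace $\mathcal X$ by $\lambda\mathcal X/\|e\|$. The Hessian of $\ell$ contributes nothing along directions in $\ker\Phi$. The optimality conditions therefore give
$$\pi_{\mathcal X}\mathcal R=\mathcal X,\qquad\langle\mathcal R-\mathcal X,\ddot{\mathcal X}\rangle\le\|\dot{\mathcal X}\|^2\tag{B.1}$$
for every smooth curve in $\mathcal M$ through $\mathcal X$ with $\Phi\dot{\mathcal X}=0$. We must prove $\|\mathcal X\|^2>\varepsilon D$. Suppose that $\|\mathcal X\|^2\le\varepsilon D$.

Write $\mathcal X=[\![\mathcal G;U_1,\dots,U_d]\!]$ with orthonormal factors, and put
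$$Q_g=I-U_gU_g^T,\qquad M_g=\mathcal G_{[g]}\mathcal G_{[g]}^T\succ0.$$
Then $\operatorname{tr}M_g\le d\varepsilon D$.

Call a group *large* if $\nu_gr_g\ge\delta D$. Since $r_g^2\le c_0D$, a large group has
$$\nu_g\ge\delta\sqrt{D/c_0}\ge\max(r_g,2).$$
Every other group has $n_gr_g\le2\delta D$. If no group is large, then $N\ge(1-d\delta)D$, and (A.3) contradicts $\|\mathcal X\|^2\le\varepsilon D$. So some group is large.

### B.2 A test for curvature

Consider the curves $[\![\mathcal G+t\dot{\mathcal G};U_1+t\dot U_1,\dots,U_d+t\dot U_d]\!]$ with
$$\dot{\mathcal G}=\alpha\,\mathcal C,\qquad\dot U_g=Q_gA_gS_g\quad(g\text{ large}),$$
and with the other factors fixed. Here $\mathcal C$ and $A_g\in\mathbb R^{n_g\times r_g}$ are variables, while $\alpha$ and $S_g\in\mathbb R^{r_g\times r_g}$ are weights. We use two choices.

- *Core test.* Fix a large group $h$ and put $b=\sqrt{r_h/D}$. Take $\alpha>0$, $S_h=(b/\alpha)I$, and all other $S_g=0$.
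- *Factor test.* Take $\alpha=b=0$ and arbitrary $S_g$.

Put $\mathcal G^{ij}=\mathcal G\times_iS_i\times_jS_j$ for distinct modes $i,j$ in large groups. In both tests $\ddot{\mathcal X}\perp\mathcal X$, and
$$\begin{aligned}
\|\dot{\mathcal X}\|^2&=\alpha^2\|\mathcal C\|^2+\sum_g\operatorname{tr}(Q_gA_gS_gM_gS_g^TA_g^T),\\
\langle\mathcal R,\ddot{\mathcal X}\rangle&=2b\sum_{i\in h}\langle\mathcal R,[\![\mathcal C;\dots,Q_iA_i,\dots]\!]\rangle+2\sum_{i<j}\langle\mathcal R,[\![\mathcal G^{ij};\dots,Q_iA_i,\dots,Q_jA_j,\dots]\!]\rangle.
\end{aligned}$$
The omitted factors are the $U_l$. Let $\mathsf M$ and $\mathsf B(\mathcal R)$ be the symmetric matrices of these two quadratic forms. They have at most $2D$ rows.

**Lemma B.1.** *With high probability, whenever (B.1) holds and $\nu_i\nu_j\|\mathcal G^{ij}\|^2\le D$ for all pairs, either test satisfies*
$$\mathbb E\|\mathsf B(\mathcal W)\|_*\le2\operatorname{tr}\mathsf M+\eta D.$$

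*Proof.* By (B.1), $\mathsf B(\mathcal R)-\mathsf M$ has at most $m$ positive eigenvalues. By Weyl's inequality, the $(m+l)$-th largest eigenvalue of $\mathsf B(\mathcal R)$ is at most the $l$-th largest eigenvalue of $\mathsf M$. Summing the positive eigenvalues, we obtain
$$\|\mathsf B(\mathcal R)\|_*\le2\sqrt m\,\|\mathsf B(\mathcal R)\|+2\operatorname{tr}\mathsf M+|\operatorname{tr}\mathsf B(\mathcal R)|.\tag{B.2}$$

To apply Lemma A.1, enlarge the family of maps $\mathsf B$. Let the $\mathcal G^{ij}$ vary independently in balls of radius $\sqrt{D/(\nu_i\nu_j)}$. For each mode, let $U_i,U_i'$ vary independently in the spectral unit ball, and put $Q_i=I-U_iU_i'^T$. This family is separately affine and has at most $CD$ parameters.

Put $\omega=\sqrt{c_0}/\delta$. The bilinear term of the pair $(i,j)$ has entries $\sum_\kappa\mathcal G^{ij}_{aa'\kappa}\tilde{\mathcal R}_{xx'\kappa}$. Here $\tilde{\mathcal R}$ is $\mathcal R$ multiplied in each mode by the corresponding $Q^T$ or $U^T$, and $\kappa$ collects the other indices. This term has Frobenius norm at most
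$$C\|\mathcal G^{ij}\|\|\mathcal R\|\le C\omega\|\mathcal R\|.$$
At $\mathcal W$, its expected squared norm is at most $Cn_in_j\|\mathcal G^{ij}\|^2\le CD$.

A core term has entries $b\,\mathbf 1_{a=a'}\tilde{\mathcal R}_{x\kappa}$. Its corresponding bounds are $Cb\sqrt{r_h}\|\mathcal R\|\le C\omega\|\mathcal R\|$ and $Cb^2n_hN\le CD$.

The nuclear norm and the absolute trace are at most $\sqrt{2D}$ times the Frobenius norm. Moreover, $\operatorname{tr}\mathsf B(\mathcal W)$ is a centered Gaussian scalar with standard deviation at most $C\omega\sqrt D$. Three applications of Lemma A.1 now give, uniformly,
$$\|\mathsf B(\mathcal R)\|\le C\sqrt D,\qquad|\operatorname{tr}\mathsf B(\mathcal R)|\le C\omega D,$$
$$\|\mathsf B(\mathcal R)\|_*\ge\mathbb E\|\mathsf B(\mathcal W)\|_*-(\eta/2+C_\eta\omega)D.$$
Insert these into (B.2) and take $c_0$ small. □

### B.3 The case of a large core

Suppose $N\ge\delta D$. Use the core test with $\alpha=\varepsilon^{1/4}$. Since $b^2\nu_h\le1$,
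$$\nu_h^2\|\mathcal G^{ij}\|^2\le\|\mathcal X\|^2/\varepsilon\le D,\qquad\operatorname{tr}\mathsf M\le(d+1)\sqrt\varepsilon\,D.$$

Let $\mathsf B_0$ be the part of $\mathsf B(\mathcal W)$ that couples $\mathcal C$ to $A_h$. Deleting the two diagonal blocks does not increase the nuclear norm, so $\|\mathsf B_0\|_*\le\|\mathsf B(\mathcal W)\|_*$. In a basis of the range of $Q_h$, the coupling is
$$\mathcal C\mapsto b\sum_{i\in h}\Omega_i\,\mathcal C_{(i)}^T,$$
where the $\Omega_i$ are independent standard Gaussian $\nu_h\times(N/r_h)$ matrices.

Thus $\mathbb E\mathsf B_0^2$ has the diagonal blocks $b^2|h|\nu_hI$ and $b^2|h|(N/r_h)I$. Both are at most $dI$. Also,
$$\mathbb E\|\mathsf B_0\|^2=2b^2|h|\nu_hN\ge2\delta^2D.$$
Lemmas A.2 and B.1 give $2\delta^2/\sqrt{3d}\le2(d+1)\sqrt\varepsilon+\eta$. This is false for small $\varepsilon$ and $\eta$.

### B.4 The case of a small core

Suppose $N<\delta D$. We show that a lack of curvature forces a large part of the tangent space to depend on few parameters. The tensor $\mathcal R$ cannot be nearly orthogonal to such a space.

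**Balancing.** Use the factor test, restricted to the variables with $A_g=Q_gA_g$. Choose invertible $S_g$ minimizing
$$\tfrac14\mathbb E\|\mathsf B(\mathcal W)\|^2+\tfrac L2\operatorname{tr}\mathsf M-\sum_{g\text{ large}}\nu_g\log|\det S_g|,\qquad L=7/\delta.$$
A minimizer exists because every $M_g$ is positive definite.

The law of $\mathcal W$ is invariant under orthogonal transformations of the ranges of the $Q_g$, chosen independently for different groups. Hence $\mathbb E\mathsf B(\mathcal W)^2$ commutes with these transformations, and
$$\mathbb E\mathsf B(\mathcal W)^2=\bigoplus_gI_{\nu_g}\otimes\Sigma_g,\qquad\Sigma_g\succeq0.$$
Differentiating along $S_g\mapsto(I+tH_g)S_g$, with $H_g$ symmetric, gives
$$\Sigma_g+LS_gM_gS_g^T=I.\tag{B.3}$$
In particular, $\mathbb E\mathsf B(\mathcal W)^2\preceq I$ and $\operatorname{tr}\mathsf M\le D/L$.

Different pairs $i<j$ involve independent blocks of $\mathcal W$. A pair from different groups contributes $2\nu_i\nu_j\|\mathcal G^{ij}\|^2$ to $\mathbb E\|\mathsf B(\mathcal W)\|^2$. A pair from the shared group contributes
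$$2\nu_i^2\|\mathcal G^{ij}\|^2+2\nu_i\sum_{a,a',\kappa}\mathcal G^{ij}_{aa'\kappa}\mathcal G^{ij}_{a'a\kappa}\ \ge\ \nu_i^2\|\mathcal G^{ij}\|^2.$$
Since $\mathbb E\|\mathsf B(\mathcal W)\|^2\le D$, Lemma B.1 applies. Taking $\eta\le\delta/4$ and using Lemma A.2, we get
$$\sum_{i<j}\nu_i\nu_j\|\mathcal G^{ij}\|^2\le\sum_g\nu_g\operatorname{tr}\Sigma_g\le\sqrt3\,(2/L+\eta)D\le\delta D.\tag{B.4}$$

**Truncation.** For a large group $h$, let $\Pi_h$ project onto the right singular vectors of $S_h$ whose squared singular values are below $L/\nu_h$. Let $k_h$ be its rank. Take the trace of (B.3) over the corresponding left singular vectors. This gives
$$\nu_hk_h\le\nu_h\operatorname{tr}\Sigma_h+L^2\operatorname{tr}M_h\le2\delta D,$$
provided $L^2d\varepsilon\le\delta$. By construction, $\|(I-\Pi_h)x\|^2\le(\nu_h/L)\|S_hx\|^2$ for every $x$. For the other groups put $\Pi_h=I$ and $k_h=r_h$. Then
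$$n_hk_h\le4\delta D\quad\text{for every group }h.\tag{B.5}$$

Let $g$ maximize $\nu_gr_g$. Then $\nu_gr_g\ge D/(2d)$, so $g$ is large. For $i\in g$, define
$$K_i=\sqrt L\,S_g\mathcal G_{(i)},\qquad K_i'=K_i\bigotimes_{j\ne i}\Pi_j.$$
By (B.3), $\sum_iK_iK_i^T=I-\Sigma_g$. By (B.4), $\operatorname{tr}\Sigma_g\le2d\delta r_g$ and
$$\sum_{i\in g}\|K_i-K_i'\|^2\le\sum_{i\in g}\sum_{j\ne i}\nu_j\|\mathcal G^{ij}\|^2\le4d\delta r_g,$$
where $j$ runs over the modes of large groups.

Thus the positive semidefinite matrix $\Sigma_g+\sum_i(K_i-K_i')(K_i-K_i')^T$ has trace at most $6d\delta r_g$. Let $F$ be its spectral projector for the eigenvalues at most $12d\delta$. The rank of $F$ is at least $r_g/2$. For small $\delta$, it follows that
$$\|F(K_i-K_i')\|_2^2\le12d\delta,\qquad\sum_{i\in g}\|FK_i'\|^2\ge r_g/4.\tag{B.6}$$

**The first-order condition.** For a family $J=(J_i)_{i\in g}$, put
$$Z(J)=\sum_{i\in g}\mathcal R_{(i)}\Big(\bigotimes_{j\ne i}U_j\Big)J_i^T.$$
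Since $\mathcal R-\mathcal X$ is orthogonal to $\mathrm T_{\mathcal X}$, we have $Z(K)=\sqrt L\,U_gM_gS_g^T$. By (B.3),
$$\|Z(FK)\|^2\le\|Z(K)\|^2\le\operatorname{tr}M_g\le d\varepsilon D.$$
Testing $Z(J)$ against unit matrices and using (A.2) gives $\|Z(J)\|\le C\sqrt D\max_i\|J_i\|_2$. With (B.6), we conclude that
$$\|Z(FK')\|\le C(\sqrt\varepsilon+\sqrt\delta)\sqrt D.\tag{B.7}$$

For a lower bound, write $\Pi_j=O_jO_j^T$, where $O_j$ has $k_j$ orthonormal columns. Put $V_j=U_jO_j$ and $J_i=FK_i\bigotimes_{j\ne i}O_j$. Then
$$Z(FK')=\mathsf L\mathcal R,\qquad\mathsf L\mathcal R=\sum_{i\in g}\mathcal R_{(i)}\Big(\bigotimes_{j\ne i}V_j\Big)J_i^T.$$
All $V_j$ and $J_i$ have spectral norm at most 1. Pad them with zeros to the largest sizes allowed by (B.5) and $k_j\le r_j$. The maps $\mathsf L$ then belong to one separately affine family, with
$$p\le5d\delta D,\qquad\Lambda=d,\qquad\mu\le C\sqrt D.$$

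After multiplication by $Q_g$, the summands of $\mathsf L\mathcal W$ are independent. Hence
$$\mathbb E\|\mathsf L\mathcal W\|^2\ge\nu_g\sum_{i\in g}\|J_i\|^2\ge\frac D{8d}.$$
Apply Lemma A.2, and then Lemma A.1 with an accuracy depending only on $d$. We obtain
$$\|Z(FK')\|\ge c\sqrt D-C\sqrt{\delta D+m}.$$
For small $\delta$ this contradicts (B.7), which completes the proof. □

## C Nearly extremal tensors

### C.1 A gradient inequality

**Lemma C.1.** *There are $\varepsilon_0,\gamma>0$, depending only on $d$, such that the following holds with high probability when $m\le c_0D$. Every nonzero $\mathcal X\in\mathcal V$ with $\|\Phi\mathcal X\|\ge(1-\varepsilon_0)w\|\mathcal X\|$ satisfies*
$$\|\pi_{\mathcal X}\Phi^*e\|\ge\gamma\sqrt D\,\|e\|\quad\text{for all }e.\tag{C.1}$$

*Proof.* **Step 1: such tensors use many directions.** Fix a small $\tau>0$. For $\mathcal Z\in\mathbb S$, let $H_g$ project onto the left singular vectors of $\mathcal Z_{[g]}$ with singular values at least $\tau/\sqrt{r_g}$. Let $k_g$ be its rank. Call $\mathcal Z$ *spread* if $\prod_ik_i\ge c_1D$, or if $\nu_gk_g\ge c_1D$ for some $g$.

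We claim that, for suitable $\tau$ and $c_1$, every $\mathcal Z\in\mathbb S$ with $\|\Phi\mathcal Z\|\ge w/2$ is spread. The tensor $\mathcal Z'=[\![\mathcal Z;H_1,\dots,H_d]\!]$ is within $\sqrt d\,\tau$ of $\mathcal Z$. So $\|\Phi\mathcal Z'\|\ge w/4$, by (A.2) and (A.4). Its Tucker ranks satisfy $k_i'\le k_i$ and $k_i'^2\le\prod_jk_j$. By (1),
$$n_ik_i'\le\nu_ik_i+\Big(dD\prod_jk_j\Big)^{1/2}.$$
The claim now follows from (A.1) applied to $\mathcal Z'$.

**Step 2: one spread tensor.** Fix a spread $\mathcal Z$ and put
$$\psi(\mathcal W)=\inf\{\|\pi_{\mathcal X}\mathcal W\|:\mathcal X\in\mathbb S,\ \|\mathcal X-\mathcal Z\|\le\eta\}.$$
We show that, for a small constant $\eta$, the median of $\psi$ is at least $2c_2\sqrt D$ for some $c_2>0$. We use (A.2) with $\mathcal W$ in place of $\Phi^*e$. This and the Gaussian norm bounds below hold together with probability greater than $1/2$.

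Suppose first that $\nu_gk_g\ge c_1D$. Let $Q$ project onto the orthogonal complement of the column space of $\mathcal Z_{[g]}$, and put $J=Q\mathcal W_{[g]}\mathcal Z_{[g]}^T$. In a basis of the range of $Q$, the rows of $J$ are independent Gaussian vectors with covariance $\mathcal Z_{[g]}\mathcal Z_{[g]}^T$. So, for a standard Gaussian $\nu_g\times k_g$ matrix $\Omega$,
$$\|J\|_*\ge\frac\tau{\sqrt{r_g}}\|\Omega\|_*\ge\frac{\tau\|\Omega\|^2}{\sqrt{r_g}\,\|\Omega\|_2}\ge\frac{c\,\nu_gk_g}{\sqrt{n_gr_g}}\ge c\sqrt D.$$
The polar factor $A$ of $J$ has $\|A\|_2\le1$ and $\langle\mathcal W,A\cdot_g\mathcal Z\rangle=\|J\|_*$. The tangent vector $A\cdot_g\mathcal X$ has norm at most $d$. It differs from $A\cdot_g\mathcal Z$ by a tensor of norm at most $d\eta$ and Tucker rank at most $4\mathbf r$. Hence $\|\pi_{\mathcal X}\mathcal W\|\ge(c-C\eta)\sqrt D$.

Suppose next that $\prod_ik_i\ge c_1D$. The tensor $\mathcal Y=[\![\mathcal W;H_1,\dots,H_d]\!]$ has $\|\mathcal Y\|^2\ge c_1D/2$ and, by (1), $\|\mathcal Y_{(i)}\|_2\le C\sqrt{D/r_i}$. The projectors $P_g$ of $\mathcal X$ satisfy
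$$\frac\tau{\sqrt{r_g}}\|(I-P_g)H_g\|\le\|(I-P_g)\mathcal Z_{[g]}\|\le\sqrt d\,\eta.$$
Therefore the tangent vector $\mathcal Y'=[\![\mathcal Y;P_1,\dots,P_d]\!]$ is within $C\eta\sqrt D$ of $\mathcal Y$. Thus $\langle\mathcal W,\mathcal Y'\rangle\ge\|\mathcal Y\|^2-C\eta D$, and $\|\pi_{\mathcal X}\mathcal W\|\ge\|\mathcal Y\|/2$ for small $\eta$.

This proves the median bound. Since $\psi$ is 1-Lipschitz,
$$\Pr\{\psi<c_2\sqrt D\}\le\exp(-c_2^2D/2).\tag{C.2}$$

**Step 3: there are few near-maximizers.** Fix orthonormal $u,v\in\mathbb R^m$. Let $S_u$ be the set of spread $\mathcal Z\in\mathbb S$ with $\langle\Phi^*u,\mathcal Z\rangle\ge(1-2\varepsilon_0)w$. If it is nonempty, then
$$(1-2\varepsilon_0)w+\sqrt{\varepsilon_0}\,w(S_u)\le\mathbb E_{\mathcal W}\max_{\mathcal Z\in\mathbb S}\langle\Phi^*u+\sqrt{\varepsilon_0}\,\mathcal W,\mathcal Z\rangle.$$
The right side is a 1-Lipschitz function of $\Phi^*u$ with mean $\sqrt{1+\varepsilon_0}\,w$. Hence $w(S_u)\le4\sqrt{\varepsilon_0}\,w$, except with probability $\exp(-\varepsilon_0^2w^2/2)$. On this event, $S_u$ contains an $\eta$-net of size at most $\exp(C\varepsilon_0D/\eta^2)$.

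The tensor $\Phi^*v$ is independent of $S_u$. Choose $\varepsilon_0$ small and apply (C.2) to each net point. Except with probability $C\exp(-cD)$,
$$\|\pi_{\mathcal X}\Phi^*v\|\ge c_2\sqrt D\quad\text{for all }\mathcal X\in S_u.$$
The orthonormal pairs $(u,v)$ have a $\zeta$-net of size at most $(C/\zeta)^{2m}$. For any fixed $\zeta$ and small $c_0$, the last bound holds on this whole net with high probability.

**Step 4: all directions.** Let $\mathcal X\in\mathbb S$ satisfy the hypothesis. It is spread by Step 1. Put $u=\Phi\mathcal X/\|\Phi\mathcal X\|$, and let $v\perp u$ be a unit vector. Pass to the nearest net pair. For small $\zeta$, Step 3 and (A.2) give $\|\pi_{\mathcal X}\Phi^*v\|\ge c_2\sqrt D/2$.

For $e=au+bv$ we now have two bounds:
$$\|\pi_{\mathcal X}\Phi^*e\|\ge|\langle e,\Phi\mathcal X\rangle|\ge|a|w/2,\qquad\|\pi_{\mathcal X}\Phi^*e\|\ge(c_2|b|/2-C|a|)\sqrt D.$$
Together they imply (C.1). For $m=1$, the first one suffices. □

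### C.2 Global minimizers (Proof of Proposition 4.1, case (i))

We first show that every unit $z\in\mathbb R^m$ has a preimage in $\mathcal V$ of norm at most $1/((1-\varepsilon_0)w)$.

Let $\mathcal Z$ maximize $\langle\Phi^*z,\mathcal Z\rangle$ on $\mathbb S$, and put $\mathcal X_1=\mathcal Z/w_+$. By (A.5),
$$\|z-\Phi\mathcal X_1\|\le\delta:=(2-2w_-/w_+)^{1/2}\le Cc_0^{1/4}.$$
Let $\mathcal X_2$ minimize $\|z-\Phi\mathcal X\|+\frac\gamma2\sqrt D\,\|\mathcal X-\mathcal X_1\|$ on the closed set $\mathcal V$. Comparison with $\mathcal X_1$ gives $\|\Phi\mathcal X_2\|\ge1-\delta$ and $\|\mathcal X_2\|\le(1+C\delta)/w$. So Lemma C.1 applies at $\mathcal X_2$.

Suppose the residual $e=z-\Phi\mathcal X_2$ is nonzero. Move in $\mathcal V$ with unit initial velocity along $\pi_{\mathcal X_2}\Phi^*e$. The first term decreases at rate at least $\gamma\sqrt D$, and the second increases at no more than half that rate. This contradicts minimality, so $\mathcal X_2$ is the required preimage.

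A global minimizer $\mathcal X$ of $f_\lambda$ has the least norm among tensors in $\mathcal V$ with the same scores. Hence $(1-\varepsilon_0)w\|\mathcal X\|\le\|\Phi\mathcal X\|$. With $e=-\nabla\ell(\Phi\mathcal X)$, Lemma C.1 gives $\lambda\|\mathcal X\|=\|\pi_{\mathcal X}\Phi^*e\|\ge\gamma\sqrt D\|e\|$. □

### C.3 The flow from the origin (Proof of Theorem 5.1)

By scaling, assume $\|y\|=1$. Put
$$a=(1-\varepsilon)w_-,\qquad b=w_+,\qquad\delta=1-a/b,$$
so that $0<\delta\le C\varepsilon$. Along the flow, write
$$s=\|\mathcal X\|,\qquad z=\Phi\mathcal X,\qquad e=y-z,\qquad q=\langle y,z\rangle-\tfrac12\|z\|^2=\tfrac12(1-\|e\|^2).$$
By (A.5), $\|z\|\le bs$.

**Growth.** Define $\Theta=q/s+b^2s/2$. Steepness gives $\Theta(0)\ge a$. Since $\mathcal X\in\mathrm T_{\mathcal X}$,
$$\dot s=\frac{\langle z,e\rangle}s=\frac{q-\frac12\|z\|^2}s\ge\Theta-b^2s.$$
Also $\dot q=\|\dot{\mathcal X}\|^2\ge\dot s^2$. Therefore, whenever $\dot s\ge0$,
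$$\dot\Theta\ge\frac{\dot s}s\big(\dot s-\Theta+b^2s\big)\ge0.$$

Put $s_1=(1-2\delta)/b$, which exceeds $\rho$. While $s<s_1$ and $\Theta>b^2s$, both $s$ and $\Theta$ are nondecreasing, and
$$\Theta-b^2s\ge a-b^2s_1=\delta b.$$
So, unless the flow ends earlier, $s$ reaches $s_1$ in finite time, with $q\ge as-b^2s^2/2$ throughout. At that time,
$$\|e\|^2\le1-2as_1+b^2s_1^2=2\delta.$$

**Convergence.** The residual norm never increases. Thus Lemma C.1 applies from this time on, as long as $s\le(1+\varepsilon_0/2)/w$. While $e\ne0$, it gives
$$-\frac d{dt}\|e\|=\frac{\|\dot{\mathcal X}\|^2}{\|e\|}\ge\gamma\sqrt D\,\|\dot{\mathcal X}\|\ge\gamma^2D\|e\|.$$
The remaining length is at most $\sqrt{2\delta}/(\gamma\sqrt D)$. Hence $s\le(1+C\sqrt\delta)/b$, and the condition on $s$ is never violated.

This proves the norm bound, and convergence to an interpolant for flows defined on $[0,\infty)$. By (A.5), every interpolant in $\mathcal V$ has norm at least $1/b$.

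**The spectral norm.** We claim that $\|z\|\ge(1-C\sqrt\delta)bs$ at all times. In the second phase this follows from the bounds just proved. In the first phase, we have $bs\le1$ and
$$\|z\|-\tfrac12\|z\|^2\ge q\ge(1-\delta)bs-\tfrac12b^2s^2.$$
These inequalities give $(1-\|z\|/(bs))^2\le2\delta$, which proves the claim.

Let $\mathcal Y$ be a unit rank-one tensor attaining $\|\mathcal X\|_\sigma=\sigma s$. Its factors lie in the ranges of the $P_i$. Hence $\mathcal X-\sigma s\mathcal Y$ belongs to $\mathcal V$ and has norm $s\sqrt{1-\sigma^2}$. By (A.1), (A.4) and (A.5),
$$1-C\sqrt\delta\le C\sigma\sqrt{(m+n)/D}+1-\sigma^2/2.$$
So $\sigma\le C(\varepsilon^{1/4}+\sqrt{n/D})$. □

## D Wide formats (Proof of Theorem 5.2)

We first show that, with high probability,
$$\|\pi_{\mathcal X}\Phi^*e\|\ge\kappa\|e\|\quad\text{for all }\mathcal X\in\mathcal M\text{ and all }e,\qquad\kappa=c\sqrt D.\tag{D.1}$$
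If the core dominates, this follows from (A.3).

For matrices with $n_2\ge2n_1$, put $\psi(W)=\inf_{X\in\mathcal M}\|\pi_XW\|$. The tangent space contains all matrices with the column space of $X$, so $\psi(W)\ge\sqrt r\,\sigma_{\min}(W)$. Hence $\mathbb E\psi\ge c\sqrt D$, and concentration gives $\psi\ge c\sqrt D$ except with probability $\exp(-cD)$. By (A.2), $e\mapsto\psi(\Phi^*e)$ is $C\sqrt D$-Lipschitz. A union bound over a net of the unit sphere with small constant mesh proves (D.1).

*(i)* Put $e_k=y-\Phi\mathcal X_k$. By (5) and (D.1),
$$\|e_k\|-\|e_{k+1}\|\ge\frac{f(\mathcal X_k)-f(\mathcal X_{k+1})}{\|e_k\|}\ge\beta\kappa\|\mathcal X_{k+1}-\mathcal X_k\|.$$
Sum over $k$. For the flow, integrate $-\frac d{dt}\|e\|\ge\kappa\|\dot{\mathcal X}\|$.

*(ii)* Put $e=y-\Phi\mathcal X$ and $\xi=\pi_{\mathcal X}\Phi^*e$. Almost everywhere,
$$\frac d{dt}\|\mathcal X\|\le\|\xi\|-\lambda\|\mathcal X\|,\qquad\frac d{dt}\|e\|\le-\kappa\|\xi\|+\lambda(\|y\|-\|e\|).$$
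Thus $\Psi=\|\mathcal X\|+\|e\|/\kappa$ satisfies $\dot\Psi\le\lambda(\|y\|/\kappa-\Psi)$. Hence $\Psi(t)\le\max\{\Psi(0),\|y\|/\kappa\}$. Finally, (A.2) gives $\Psi(0)\le C\|\mathcal X_0\|+\|y\|/\kappa$. □
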